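# Combining zero and pole flipping of spectral factors: a short proof by a shear

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zeros and the poles of a minimal square spectral factor are flipped by solutions $P$ and $Q$ of two algebraic Riccati equations. Ferrante and Picci expressed, in terms of $P$ and $Q$, the Riccati solution $P_Q$ that flips the same zeros after the poles have been flipped. We give a short, self-contained proof of their theorem, including existence and uniqueness of $P_Q$. As in their work, time is discrete, the feedthrough matrix is nonsingular, and the numerator matrix is nonsingular and unmixed. The proof shows that the graph of $P_Q$ is a shear of the graph of $P$. This also gives the simpler formula $P_Q=P(I+QP)^{-1}$.

## I. Introduction

A stationary signal $y$ with rational spectral density $\Phi(z)$ has many models

$$
x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+Dw(t)
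$$

driven by normalized white noise. The zeros of the transfer function select the state space of the model, and its poles select the causality structure [5]. Starting from a reference model, one flips zeros with a solution $P$ of one Riccati equation and poles with a solution $Q$ of another. Doing both seems to require solving a third equation, whose coefficients depend on $Q$.

Ferrante and Picci [3, Theorem 3.1], continuing the continuous-time study [6], showed that the required solution of the third equation is

$$
P_Q=[PP^\dagger QPP^\dagger+P^\dagger]^\dagger ,
$$

where $\dagger$ is the Moore–Penrose pseudoinverse. They consider minimal square factors for which $D$ and $\Gamma:=A-BD^{-1}C$ are nonsingular and $A$ and $\Gamma$ are unmixed. A general parametrization of minimal factors, in terms of all-pass divisors, is given in [2].

The proof in [3] is the only one we know of, and it has three ingredients:

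1. the classical bijection between Riccati solutions and invariant subspaces [9], [10];
2. the formula for nonsingular solutions, obtained by comparing Lyapunov equations;
3. a theorem of Alpago and Ferrante [1, Theorem 2.2], which recovers singular solutions from the nonsingular one by projection and pseudoinversion.

Our proof needs none of these and treats all ranks at once. The idea is that flipping poles conjugates the symplectic matrix of the zero-flipping equation by the shear $(x,p)\mapsto(x,p+Qx)$. The shear therefore carries the graph of $P$ to the graph of $P_Q$, and the formula can be read off. We keep the hypotheses of [3], except that $A$ need not be unmixed.

The tools are classical: completion of squares [9] and the description of Riccati solutions by invariant graphs [4], [8]. Our existence argument adapts the usual proof that an invariant Lagrangian subspace is a graph [4]; see also [7] for the corresponding matching property in minimal factorization. Identity (8) below occurs in the proof of [3, Lemma 3.1], where it is obtained by expansion. What we add is its reading as a conjugacy, and the resulting proof. Only elementary linear algebra and the observability of minimal realizations are taken for granted.

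## II. Background on spectral factors and Riccati equations

Let

$$
W_0(z)=C(zI-A)^{-1}B+D,\qquad A\in\mathbb R^{n\times n},\quad D\in\mathbb R^{m\times m},
$$

be a minimal realization of a minimal spectral factor of $\Phi$. Thus $\Phi(z)=W_0(z)W_0(z^{-1})^\top$, and no spectral factor of $\Phi$ has McMillan degree less than $n$. We assume throughout that $D$ and the numerator matrix $\Gamma=A-BD^{-1}C$ are nonsingular. We also assume that $\Gamma$ is *unmixed*: it has no eigenvalues $\lambda,\mu$, equal or distinct, with $\lambda\mu=1$.

The equations for zero flipping and pole flipping are, respectively,

$$
P=\Gamma P\Gamma^\top-\Gamma PC^\top(DD^\top+CPC^\top)^{-1}CP\Gamma^\top, \tag{1}
$$

$$
Q=A^\top QA-A^\top QB(I+B^\top QB)^{-1}B^\top QA. \tag{2}
$$

A *solution* is always a real symmetric matrix for which the indicated inverse exists.

Fix a solution $Q$ of (2), and put $\Delta:=I+B^\top QB$ and $K:=\Delta^{-1}B^\top QA$. Then (2) reads $A^\top QA-Q=K^\top\Delta K$. So for all complex vectors $x,w$ we can complete the square:

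$$
w^*w+(Ax+Bw)^*Q(Ax+Bw)-x^*Qx=(w+Kx)^*\Delta(w+Kx). \tag{3}
$$

The pole-flipped factor is $W_Q(z):=C_Q(zI-A_Q)^{-1}B_Q+D_Q$, where

$$
A_Q:=A-BK,\quad C_Q:=C-DK,\quad B_Q:=B\Delta^{-1/2}U,\quad D_Q:=D\Delta^{-1/2}U .
$$

Here $U$ is an orthogonal normalizing matrix, whose choice does not matter below. The following facts are known [5, Ch. 16], [3]. We include a proof for completeness.

**Proposition 2.1.** *The matrix $\Delta$ is positive definite, $W_Q$ is a minimal spectral factor of $\Phi$ with numerator matrix $\Gamma$, and $(C_Q,\Gamma)$ is observable.*

*Proof.* Let $|z|=1$, with $z$ not an eigenvalue of $A$ or $A_Q$, and take $x=(zI-A)^{-1}Bw$. Then $Ax+Bw=zx$, so the terms in $Q$ on the left of (3) cancel. This leaves $M^*\Delta M=I$, where $M:=I+K(zI-A)^{-1}B$. Hence $\Delta>0$, and $U^\top\Delta^{1/2}M$ is unitary.

The vector $v:=U^\top\Delta^{1/2}Mw$ satisfies $zx=A_Qx+B_Qv$ and $Cx+Dw=C_Qx+D_Qv$. Therefore $W_0(z)=W_Q(z)U^\top\Delta^{1/2}M$, and $W_Q$ is a spectral factor. Its realization has dimension $n$, so it is minimal and $(C_Q,A_Q)$ is observable. Since $A_Q-B_QD_Q^{-1}C_Q=\Gamma$, the pair $(C_Q,\Gamma)$ is observable too. $\square$

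The zero-flipping equation of $W_Q$ is therefore

$$
X=\Gamma X\Gamma^\top-\Gamma XC_Q^\top(D_QD_Q^\top+C_QXC_Q^\top)^{-1}C_QX\Gamma^\top. \tag{4}
$$

## III. Combining the two flippings

Put $G:=C^\top(DD^\top)^{-1}C$ and $G_Q:=C_Q^\top(D_QD_Q^\top)^{-1}C_Q$, and let

$$
S:=\begin{bmatrix}\Gamma&0\\ \Gamma^{-\top}G&\Gamma^{-\top}\end{bmatrix},\qquad
S_Q:=\begin{bmatrix}\Gamma&0\\ \Gamma^{-\top}G_Q&\Gamma^{-\top}\end{bmatrix},\qquad
T:=\begin{bmatrix}I&0\\ Q&I\end{bmatrix}. \tag{5}
$$

We write vectors of $\mathbb R^{2n}$ as pairs $(x,p)$. The *graph* of an $n\times n$ matrix $X$ is $\operatorname{gr}X:=\{(Xu,u):u\in\mathbb R^n\}$.

**Lemma 3.1.** *A symmetric matrix $X$ solves (1) if and only if $\operatorname{gr}X$ is $S$-invariant. It solves (4) if and only if $\operatorname{gr}X$ is $S_Q$-invariant.*

*Proof.* By the matrix inversion lemma, $DD^\top+CXC^\top$ is nonsingular exactly when $I+GX$ is, and (1) then reads

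$$
X=\Gamma X(I+GX)^{-1}\Gamma^\top. \tag{6}
$$

Invariance of the graph means that

$$
\Gamma X=X\Gamma^{-\top}(I+GX). \tag{7}
$$

Clearly (6) implies (7). Conversely, if (7) holds and $(I+GX)u=0$, then $Xu=0$ and so $u=0$. Thus $I+GX$ is nonsingular and (6) follows. The same argument applies to (4). $\square$

**Lemma 3.2.** $\;S_QT=TS$.

*Proof.* Take $w=-D^{-1}Cx$ in (3). Then $Ax+Bw=\Gamma x$ and $w+Kx=-D^{-1}C_Qx$. Since $D_QD_Q^\top=D\Delta^{-1}D^\top$, we get

$$
G+\Gamma^\top Q\Gamma-Q=G_Q. \tag{8}
$$

So the lower left blocks $\Gamma^{-\top}(G_Q+Q)$ of $S_QT$ and $Q\Gamma+\Gamma^{-\top}G$ of $TS$ agree. The other blocks agree trivially. $\square$

We can now prove the theorem of Ferrante and Picci.

**Theorem 3.1.** *Under the assumptions of Section II, let $P$ and $Q$ be arbitrary solutions of (1) and (2). Then $I+QP$ is nonsingular, equation (4) has exactly one solution $P_Q$ with $\ker P_Q=\ker P$, and*

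$$
P_Q=P(I+QP)^{-1}=[PP^\dagger QPP^\dagger+P^\dagger]^\dagger. \tag{9}
$$

*Proof.* By the two lemmas, the sheared graph

$$
\mathcal L:=T\operatorname{gr}P=\{(Pu,\,u+QPu):u\in\mathbb R^n\}
$$

is $S_Q$-invariant.

*Formula and uniqueness.* The diagonal blocks of $S_Q$ have disjoint spectra, because $\Gamma$ is unmixed. Hence $\mathbb R^{2n}=\mathcal E\oplus\mathcal V$, where $\mathcal E$ and $\mathcal V=\{0\}\times\mathbb R^n$ are the spectral subspaces of $S_Q$ for the eigenvalues of $\Gamma$ and of $\Gamma^{-\top}$. Every invariant subspace $\mathcal M$ splits as $(\mathcal M\cap\mathcal E)\oplus(\mathcal M\cap\mathcal V)$. The projection $\pi(x,p):=x$ is injective on $\mathcal E$ and maps $\mathcal M\cap\mathcal E$ onto $\pi\mathcal M$. So $\mathcal M$ is determined by $\pi\mathcal M$ and $\mathcal M\cap\mathcal V$.

Let $X$ solve (4) with $\ker X=\ker P$. By symmetry, $\operatorname{im}X=\operatorname{im}P$. The invariant subspaces $\operatorname{gr}X$ and $\mathcal L$ both project onto $\operatorname{im}P$, and both meet $\mathcal V$ in $\{0\}\times\ker P$. Hence they are equal. This says that $I+QP$ is nonsingular and

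$$
X(I+QP)=P.
$$

Multiply by $X^\dagger$ on the left and by $P^\dagger$ on the right. Both $X^\dagger X$ and $PP^\dagger$ are the orthogonal projector onto $\operatorname{im}P$, so we obtain $P^\dagger+PP^\dagger QPP^\dagger=X^\dagger$. Thus $X$ equals both expressions in (9).

*Existence.* We show that $\mathcal L$ is a graph. Since $P(I+QP)$ is symmetric,

$$
x^\top p'=p^\top x'\qquad\text{for all }(x,p),(x',p')\in\mathcal L. \tag{10}
$$

Let $\mathcal N:=\{x:(x,0)\in\mathcal L\}$ and take $x_0\in\mathcal N$. As $1$ is not an eigenvalue of $S_Q$, we have $(x_0,0)=(S_Q-I)(x,p)$ for some $(x,p)\in\mathcal L$. That is,

$$
x_0=(\Gamma-I)x,\qquad G_Qx=(\Gamma-I)^\top p .
$$

By (10), $x^\top G_Qx=x_0^\top p=0$. Hence $C_Qx=0$, so $p=0$ and $x\in\mathcal N$. We have shown that $(\Gamma-I)^{-1}\mathcal N\subseteq\mathcal N\cap\ker C_Q$. Comparing dimensions, $\mathcal N$ is $\Gamma$-invariant and lies in $\ker C_Q$. Observability gives $\mathcal N=\{0\}$.

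If $(I+QP)u=0$, then $Pu\in\mathcal N$, so $Pu=0$ and $u=0$. Therefore $\mathcal L$ is the graph of $P(I+QP)^{-1}=(I+PQ)^{-1}P$. This matrix is symmetric, has kernel $\ker P$, and solves (4) by Lemma 3.1. $\square$

**Remark 3.1.** In [3], existence and uniqueness of $P_Q$ are taken from the classical theory, and only the formula is derived. That derivation is replaced here by the two lemmas and the first half of the proof. The second half removes the appeal to the classical theory for existence.

**Remark 3.2.** Minimality of the spectral factor enters only in the existence step, where it cannot be dropped. Take $W_0(z)=(z-\gamma)/(z-a)$, with $a,\gamma$ distinct real numbers outside $\{0,\pm1\}$. Then $D=1$, $A=a$, $\Gamma=\gamma$ and $BC=a-\gamma$. The nonzero solutions of (1) and (2) are $P=(\gamma^2-1)/C^2$ and $Q=(a^2-1)/B^2$, so

$$
1+QP=\frac{(1-a\gamma)^2}{(a-\gamma)^2}.
$$

This vanishes exactly when $a\gamma=1$, that is, when $\Phi$ is constant and $W_0$ is not a minimal spectral factor.

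## Conclusion

For minimal square spectral factors with nonsingular $D$ and nonsingular unmixed $\Gamma$, pole flipping acts on the graphs of the zero-flipping Riccati solutions as a shear. This gives the Ferrante–Picci formula directly for solutions of every rank. It also shows that $P_Q$ can be computed from the nonsingular linear system $P_Q(I+QP)=P$, without pseudoinverses.

## References

[1] D. Alpago and A. Ferrante, "Families of solutions of algebraic Riccati equations," arXiv:1801.09557, 2018.

[2] G. Baggio and A. Ferrante, "Parametrization of minimal spectral factors of discrete-time rational spectral densities," arXiv:1609.02711, 2016.

[3] A. Ferrante and G. Picci, "On the state space and dynamics selection in linear stochastic models: a spectral factorization approach," *IEEE Trans. Automat. Control*, vol. 64, 2019. Statement numbers refer to arXiv:1802.00253.

[4] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

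[5] A. Lindquist and G. Picci, *Linear Stochastic Systems: A Geometric Approach to Modeling, Estimation and Identification*. Springer, 2015.

[6] G. Picci and S. Pinzoni, "Acausal models and balanced realizations of stationary processes," *Linear Algebra Appl.*, vol. 205–206, pp. 997–1043, 1994.

[7] A. C. M. Ran, "Minimal factorization of selfadjoint rational matrix functions," *Integral Equations Operator Theory*, vol. 5, pp. 850–869, 1982.

[8] D. R. Vaughan, "A nonrecursive algebraic solution for the discrete Riccati equation," *IEEE Trans. Automat. Control*, vol. 15, pp. 597–599, 1970.

[9] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Automat. Control*, vol. 16, pp. 621–634, 1971.

[10] H. K. Wimmer, "A parametrization of solutions of the discrete-time algebraic Riccati equation based on pairs of opposite unmixed solutions," *SIAM J. Control Optim.*, vol. 44, pp. 1992–2005, 2006.
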